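# PESTO: Optimal Approximation Ratios for Optimization from Structured Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a coverage or influence function can be maximized from logged data. Each sample shows a set chosen in the past and the nodes that it reached. For coverage, Chen, Sun, Zhang and Zhang (2020) placed the best polynomial-time ratio between $\frac12(1-1/e)\approx0.316$ and $\frac12$. We show that, unless $\mathrm{NP}=\mathrm{RP}$, it equals $1-\omega\approx0.4329$, where $\omega=e^{-\omega}$. The same constant governs influence maximization when the seed distribution tolerates the insertion of a node. If it also tolerates deletion, we obtain the optimal ratio $1-1/e-\varepsilon$ on every network, without independence between seeds. For independent seeds we determine the trade-off between ratio and sample size. All upper bounds come from one algorithm, *PESsimism with Thinned Observations* (PESTO).

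## 1 Introduction

Many subset-selection problems must be solved from logs. An advertiser, for example, sees which users were approached in past campaigns and which users were reached, and must choose $k$ users for the next campaign. Balkanski, Rubinstein and Singer (2017) showed that samples of function *values* do not give a constant approximation, even for maximum coverage.

Chen et al. (2020) therefore introduced *structured* samples, which reveal the covered elements. They assumed that sampled sets are feasible, that each candidate appears with inverse-polynomial probability, and that appearances are negatively correlated. They gave an efficient algorithm with ratio $\frac12(1-1/e)$, proved that polynomially many samples cannot beat $\frac12+o(1)$, and left the gap open.

Zhang et al. (2021) extended the model to influence maximization with independent seeds. Their ratio for general networks is also at most $\frac12(1-1/e)$, and they asked whether independence can be relaxed.

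Two obstacles arise. Maximum coverage is computationally hard. In addition, a node that is reached in every sample reveals almost nothing about which candidates reach it.

**Research Question:** *When both obstacles are present, what is the best approximation ratio that an efficient learner can guarantee?*

**Major Contributions.** The table gives our answers for samples of size about $k$. Each constant is attained up to an arbitrarily small loss, and cannot be improved unless $\mathrm{NP}=\mathrm{RP}$.

| Objective | Seed distribution | Optimal ratio |
|---|---|---|
| Coverage | negatively correlated | $1-\omega\approx0.4329$ |
| Influence | insertion tolerant | $1-\omega\approx0.4329$ |
| Influence | insertion and deletion tolerant | $1-1/e$ |
| Influence | negatively correlated | no constant |

The first row closes the gap of Chen et al. The third contains the independent cascade setting of Zhang et al. We also treat samples of size $ck$, find a transition at $c\asymp\log n$ for independent seeds, and give a partial result for data without timestamps.

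**Paper Organization.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 describes PESTO and Section 5 gives its general analysis. Section 6 derives the optimal ratios. The appendices contain the remaining proofs.

## 2 Related Work

**Optimization from Samples.** The algorithms of Chen et al. (2020) and Zhang et al. (2021) separate nodes that are almost always reached from those whose incoming edges can be learned. Their general guarantees come from randomizing between a logged set and the solution of an estimated instance. We use the same separation. Our lower bound extends the hidden-node construction of Chen et al.

Ratios near $1-1/e$ were known in these two papers under additional conditions: uniformly random samples for coverage, and either non-saturated nodes or samples of size $O(\varepsilon k)$ for influence. Liu et al. (2025) improve the sample complexity under a bound on activation probabilities. Balkanski, Immorlica and Singer (2017) assume community structure.

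**Pessimism and Likelihood.** Optimizing a lower bound on the value is standard in offline learning (Jin, Yang and Wang, 2021). Dong et al. (2023) use likelihood-ratio regions to control Hellinger error on the logged distribution in assortment optimization. Lemma 5.3 is the corresponding step here, proved by the bracketing method of Wong and Shen (1995). The node-wise convex form of the cascade likelihood is due to Netrapalli and Sanghavi (2012).

## 3 Preliminary

Let $V$ be a set of $n\ge2$ nodes, with candidates $L\subseteq V$ and targets $W\subseteq V$. Each edge $(u,v)$, $u\ne v$, is *live* independently with probability $p_{uv}$. Let $\sigma(T;p)$ be the expected number of targets reachable from $T$ along live edges. The true parameter $p^*$ is unknown, and we write $\sigma(T)=\sigma(T;p^*)$. We consider two cases.

- **Coverage.** $V$ is the disjoint union of $L$ and $W$. All $p^*_{uv}$ lie in $\{0,1\}$, all edges run from $L$ to $W$, and there is at least one edge.
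- **Influence.** $L=W=V$. This is the independent cascade model (Kempe, Kleinberg and Tardos, 2003).

Let $T^*$ maximize $\sigma$ over subsets of $L$ of size at most $k$, and put $\mathrm{OPT}=\sigma(T^*)\ge1$.

Let $N[v]$ consist of $v$ and its live in-neighbors. Let $R(w)$ be the set of nodes from which $w$ is reachable. As in Borgs et al. (2014),
$$\sigma(T)=\sum_{w\in W}\mathbb P\big(R(w)\cap T\ne\emptyset\big).$$

The data are i.i.d. pairs $(S,A)$. The seed set $S\subseteq L$ has an unknown law $\mathcal D$. The set $A=\{v:N[v]\cap S\ne\emptyset\}$ contains the nodes active after one step in a fresh live graph. Thus $\mathbb P(v\notin A\mid S)=g_v(S;p^*)$, where
$$g_v(S;p)=\mathbb 1\{v\notin S\}\prod_{u\in S\setminus\{v\}}(1-p_{uv}).$$
Our lower bounds hold even if the learner knows $\mathcal D$ and sees entire cascades.

A learner has *ratio* $\rho$ if its output $\widehat T\subseteq L$ satisfies $|\widehat T|\le k$ and $\mathbb E\sigma(\widehat T)\ge\rho\,\mathrm{OPT}$ on every admissible instance. Earlier papers require this inequality, averaged over the learner's coins, with probability $1-\delta$ over the data. The two definitions agree up to $\varepsilon$. In one direction take $\delta=\varepsilon$. In the other, return the output from a random one of $O(\varepsilon^{-2}\log(1/\delta))$ independent batches and apply Hoeffding's inequality.

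Each result uses some of the following conditions, with $\gamma\in(0,1]$.

**Assumption 3.1 (Negative Correlation).** $\mathbb P(u\in S)\ge\gamma$ for all $u\in L$, and for disjoint $I,J\subseteq L$,
$$\mathbb P\big(S\cap(I\cup J)=\emptyset\big)\le\mathbb P(S\cap I=\emptyset)\,\mathbb P(S\cap J=\emptyset).$$

**Assumption 3.2 (Insertion Tolerance).** $\mathcal D(X\cup\{u\})\ge\gamma\mathcal D(X)$ for all $X\subseteq L$ and $u\in L\setminus X$.

**Assumption 3.3 (Deletion Tolerance).** $\mathcal D(X)\ge\gamma\mathcal D(X\cup\{u\})$ for all $X\subseteq L$ and $u\in L\setminus X$.

The model of Chen et al. is coverage under Assumption 3.1 with $|S|\le k$. Zhang et al. take independent seeds with probabilities in $[\gamma,1-\gamma]$, which satisfy Assumptions 3.2 and 3.3.

Throughout, $0<\varepsilon\le1/3$, and $c\ge1$ measures the size of seed sets relative to $k$. The learner knows $c$ and $\gamma$. The letter $C_0$ denotes a large absolute constant.

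## 4 Pessimistic Optimization from Structured Samples

The data need not determine $\sigma(T)$. We therefore give $T$ no credit for targets that are also reached by a possibly random *anchor* set $B$. Define the *residual value*
$$F(T;p)=\mathbb E\big[\sigma(B\cup T;p)-\sigma(B;p)\big]=\sum_{w\in W}\mathbb P_p\big(R(w)\cap B=\emptyset,\ R(w)\cap T\ne\emptyset\big),\tag{1}$$
and write $F(T)=F(T;p^*)$. For suitable anchors, $F$ can be estimated at every $T$. PESTO spends part of its budget maximizing $F$. It spends the rest on a thinned logged set, which recovers part of the anchor's value.

From $t$ samples, form for each $v$ the negative log-likelihood $\ell_v(p)$ of the observations $\mathbb 1\{v\notin A_i\}$ given $S_i$. It depends only on the edges into $v$. Let
$$\Omega_v=\{p:\ell_v(p)\le\min\ell_v+2\}.$$

**Algorithm 1 (PESTO).** The inputs are $2t+1$ samples and an independent random integer $s\in[0,k]$.

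1. From the first $t$ samples, compute $\tilde p\in\bigcap_v\Omega_v$. For coverage, use the following choice on $L\times W$: set $\tilde p_{uv}=0$ if some sample has $u\in S_i$ and $v\notin A_i$, and $\tilde p_{uv}=1$ otherwise.
2. Choose one of two anchors.
   - *Sample anchor:* $B\sim\mathcal D$, and $B_1,\dots,B_t$ are the next $t$ seed sets.
   - *Saturated anchor with level $\tau$:* $B=B_1=\dots=B_t=H$, where $H$ contains the nodes missing from at most $2\tau t$ of $A_1,\dots,A_t$.
3. Simulate $t$ independent live graphs from $\tilde p$. Let $\widehat F(T)$ be the average over $i$ of the number of targets reached by $T$ but not by $B_i$ in graph $i$.
4. Obtain $T$ by $k-s$ greedy steps on $\widehat F$.
5. Let $Q$ be a uniformly random subset of the last seed set $S$, of size $\min\{s,|S|\}$. Output $Q\cup T$.

## 5 Theoretical Results

We first show that the contributions of $Q$ and $T$ add.

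**Lemma 5.1.** *Fix $s$. For every $T\subseteq L$,*
$$\mathbb E\sigma(Q\cup T)\ge h(s)\,b+F(T)\tag{2}$$
*in each of the following cases.*

*(a) The anchor is the sample anchor, $b=\mathbb E[\sigma(S)\mathbb 1\{|S|\le ck\}]$ and $h(s)=s/(ck)$. Here $b+F(T^*)\ge\mathbb P(|S|\le ck)\,\mathrm{OPT}$.*

*(b) The anchor is a fixed set $H$, $b=\sigma(H)$, and $h(s)\le\mathbb P(Q\cap N[v]\ne\emptyset)$ for all $v\in H$. Here $b+F(T^*)\ge\mathrm{OPT}$.*

*Proof.* (a) Since $Q\subseteq S$, the event $R(w)\cap Q\ne\emptyset$ is disjoint from the event in (1) with $B=S$. When $|S|\le ck$, each node of $S$ lies in $Q$ with probability at least $s/(ck)$. Summing over $w$ gives (2). For the last claim, average
$$\mathrm{OPT}\le\sigma(S)+[\sigma(S\cup T^*)-\sigma(S)]$$
over the event $|S|\le ck$. The bracket is always nonnegative.

(b) Explore $R(w)$ backwards from $w$, revealing the incoming edges of one node at a time. Stop on discovering a node $v\in H$, before revealing $N[v]$. If the exploration stops, $Q$ reaches $w$ with conditional probability at least $h(s)$. The event in (1) occurs only if it does not stop. Summing over $w$ gives (2). Finally, $b+F(T^*)=\sigma(H\cup T^*)\ge\mathrm{OPT}$. ∎

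**Theorem 5.2.** *Let $t\ge C_0n^3\varepsilon^{-2}\log(1/\varepsilon)$, and fix a function $h$. Suppose that, with probability at least $1-\varepsilon$ over the first $t$ samples, inequality (2) holds for all possible $s$ and*
$$b+F(T^*)\ge(1-\varepsilon)\mathrm{OPT},\qquad\max_T|F(T;\tilde p)-F(T)|\le\varepsilon.$$
*Then PESTO has ratio at least*
$$\min\Big\{\mathbb Eh(s),\ 1-\mathbb E(1-1/k)^{k-s}\Big\}-7\varepsilon.$$

*Proof.* By Hoeffding's inequality and a union bound over $2^n$ sets, $\max_T|\widehat F(T)-F(T;\tilde p)|\le\varepsilon$ with probability at least $1-\varepsilon$. Condition on both good events. The function $\widehat F$ is monotone and submodular, so Fact B.1 gives
$$F(T)\ge\big(1-(1-1/k)^{k-s}\big)F(T^*)-4\varepsilon.$$
Given $s$, the sets $Q$ and $T$ are independent. Apply (2), average over $s$ and use $\mathrm{OPT}\ge1$. This loses at most $5\varepsilon$ from the displayed minimum. The two failure events cost another $2\varepsilon$. ∎

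It remains to estimate $F$. The likelihood controls
$$d_v(p)^2=\mathbb E\Big(\sqrt{g_v(S;p)}-\sqrt{g_v(S;p^*)}\Big)^2.$$

**Lemma 5.3.** *For any $\mathcal D$, with probability at least $1-\delta$, all $v$ and all $p\in\Omega_v$ satisfy*
$$d_v(p)^2=O\!\left(\frac{n\log(nt)+\log(1/\delta)}{t}\right).$$
*A point of $\bigcap_v\Omega_v$ can be found in time polynomial in $n$ and $t$.*

**Lemma 5.4.** *With probability at least $1-\varepsilon$, we have $\max_T|F(T;\tilde p)-F(T)|\le\varepsilon$ in each of the following cases.*

*(a) Coverage under Assumption 3.1, with the sample anchor and $t\ge\frac n{\gamma\varepsilon}\log\frac{n^2}\varepsilon$.*

*(b) Influence under Assumption 3.2, with the sample anchor and $t/\log(nt/\varepsilon)\ge C_0n^7/(\gamma\varepsilon^2)$.*

*(c) Influence under Assumptions 3.2 and 3.3, with the saturated anchor and $t/\log(nt/\varepsilon)\ge C_0n^7/(\gamma^2\varepsilon^2\tau)$. On the same event, $\mathbb P(v\notin A)\le4\tau$ for every $v\in H$.*

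## 6 Application: Optimal Ratios for Coverage and Influence

### 6.1 Negatively Correlated or Insertion-Tolerant Seeds

Let $\rho_c$ be the unique solution in $(0,1/c)$ of
$$\rho=1-e^{-(1-c\rho)}.$$
A fraction $c\rho$ of the budget recovers a fraction $\rho$ of the anchor's value. The equation says that the remaining budget recovers the same fraction of the residual value. In particular, $\rho_1=1-\omega=0.43285\ldots$

**Theorem 6.1.** *Consider either coverage under Assumption 3.1 or influence under Assumption 3.2. Suppose that $\mathbb P(|S|>ck)\le\varepsilon$.*

*(i) PESTO has ratio $\rho_c-O(\varepsilon)$, with sample size and running time $\mathrm{poly}(n,1/\gamma,1/\varepsilon)$.*

*(ii) For fixed $c$ and $\varepsilon$, no polynomial-time learner has ratio $\rho_c+\varepsilon$ unless $\mathrm{NP}=\mathrm{RP}$. This holds with $\gamma=n^{-2}$, and for coverage it holds with $|S|\le ck$ almost surely.*

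Coverage with $c=1$ is the problem of Chen et al. Its threshold is strictly below both the statistical limit $\frac12$ and the computational limit $1-1/e$, and strictly above their product.

For influence, negative correlation cannot replace insertion tolerance.

**Proposition 6.2.** *For influence under Assumption 3.1, with $\gamma=1/n$ and $|S|=k$, every learner has worst-case ratio $O(1/k)$, regardless of its sample size.*

### 6.2 Insertion- and Deletion-Tolerant Seeds

Under deletion tolerance, a node that is almost always reached is usually reached by many seeds at once. A small part of a logged set then suffices to reach it.

**Theorem 6.3.** *For influence under Assumptions 3.2 and 3.3, with $\mathbb E|S|\le ck$, PESTO has ratio $1-1/e-O(\varepsilon)$ on every network. Its sample size and running time are $(n/\gamma)^{O(c\varepsilon^{-2}\log(1/\varepsilon))}$.*

The constant $1-1/e$ is optimal even when the network is known (Feige, 1998; Kempe et al., 2003).

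### 6.3 Independent Seeds

For $\theta>0$, put $\psi(\theta)=1-e^{-\theta/(1+\theta)}$.

**Theorem 6.4.** *Consider influence with independent seeds whose probabilities satisfy $q_u\in[\gamma,\frac12]$ and $\sum_uq_u\le ck$.*

*(i) If $k\ge(1+\theta)/\varepsilon^3$, PESTO has ratio $\psi(\theta)-O(\varepsilon)$ with $4^{\theta c}\,\mathrm{poly}(n,\theta c,1/\gamma,1/\varepsilon)$ samples. Its running time is polynomial in this number.*

*(ii) Fix $\theta,\varepsilon,C>0$, and let $c=C\log_4n$ and $\gamma=1/n$. A learner with at most $4^{\theta c}/n^2$ samples cannot have ratio $1-e^{-\theta}+\varepsilon$. If it runs in polynomial time, it cannot have ratio $\psi(\theta)+\varepsilon$ unless $\mathrm{NP}=\mathrm{RP}$.*

For inverse-polynomial $\gamma$, this gives a transition. If $c=O(\log n)$, every ratio below $1-1/e$ is attainable in polynomial time; Appendix A.3 also handles small $k$. If $c/\log n\to\infty$, polynomially many samples give no constant ratio, by (ii) with $\theta$ small and $C$ large.

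### 6.4 Final Active Sets

Zhang et al. also ask what is possible when only the seed set and the final active set are recorded. We give a partial answer.

**Theorem 6.5.** *Consider influence on an acyclic network with a known topological order. Suppose that Assumption 3.2 holds and $\mathbb P(|S|>ck)\le\varepsilon$. From seed sets and final active sets alone, ratio $\rho_c-O(\varepsilon)$ is attainable with sample size and running time $(n/\gamma)^{O(\log^2n)}\varepsilon^{-O(1)}$.*

The networks in the proof of Theorem 6.1(ii) have depth one. Hence this ratio is optimal for quasi-polynomial time, unless NP has randomized quasi-polynomial algorithms.

## 7 Conclusion

We determined the optimal polynomial-time ratios for coverage and influence maximization from structured samples under the conditions above. The algorithm learns only the value that a set adds to an anchor, which remains identifiable when the network does not. We have not optimized the polynomial factors in the sample sizes. For final active sets on general directed networks, we do not know whether polynomially many samples give a constant ratio.

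## A Proof of Theoretical Results

We abbreviate $g_v^*=g_v(\cdot;p^*)$ and $\tilde g_v=g_v(\cdot;\tilde p)$.

### A.1 Proof of Lemma 5.3

Fix $v$. Let $Y=\mathbb 1\{v\notin A\}$, and let $P_p(y\mid S)$ be its conditional law under $p$. Place a grid of mesh $1/(nt)$ on the probabilities of the edges into $v$. It has $K\le(nt+1)^n$ points. For a grid point $p'$, define
$$U=P_{p'}+1/t,\qquad D_U^2=\mathbb E\sum_y\Big(\sqrt{U(y\mid S)}-\sqrt{P_{p^*}(y\mid S)}\Big)^2.$$
Every $p$ has such a $U$ with $0\le U-P_p\le2/t$. Since $\sum_yU=1+2/t$,
$$\mathbb E\sqrt{U/P_{p^*}}\le1+1/t-D_U^2/2.$$
By Markov's inequality, with probability at least $1-\delta$, all $v$ and $U$ satisfy
$$\prod_{i\le t}\sqrt{\frac{U(Y_i\mid S_i)}{P_{p^*}(Y_i\mid S_i)}}\le\frac{nK}\delta\,e^{1-tD_U^2/2}.$$
For the $U$ associated with $p\in\Omega_v$, the left side is at least $e^{-1}$. Hence $D_U^2\le2(2+\log(nK/\delta))/t$. The first claim follows from $d_v(p)\le D_U+\sqrt{2/t}$.

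For computation, let $\zeta=1/(4nt)$. Replace each coordinate $p_{uv}$ by $\zeta+(1-2\zeta)p_{uv}$. Every configuration of incoming edges keeps at least a fraction $(1-2\zeta)^n$ of its probability, so $\ell_v$ rises by at most one. It therefore suffices to minimize $\ell_v$ to accuracy one with all coordinates in $[\zeta,1-\zeta]$.

Put $z_u=-\log(1-p_{uv})$ and $z(S)=\sum_{u\in S}z_u$. Each nonzero term of $\ell_v$ is $z(S_i)$ or $-\log(1-e^{-z(S_i)})$. These functions are convex, with polynomially bounded gradients on a box of polynomial diameter. Projected subgradient descent thus takes polynomial time. ∎

### A.2 Proof of Lemma 5.4

**(a)** Let $m_v=\mathbb P(v\notin A)$ for $v\in W$. If $u$ is not a neighbor of $v$, Assumption 3.1 gives
$$\mathbb P(u\in S,\ v\notin A)\ge m_v-m_v\mathbb P(u\notin S)\ge\gamma m_v.$$
So, with probability at least $1-n^2e^{-t\gamma\varepsilon/n}\ge1-\varepsilon$, the estimated neighborhood is exact for every $v$ with $m_v\ge\varepsilon/n$. Since $\tilde p\ge p^*$, every other target contributes between $0$ and $m_v<\varepsilon/n$ to (1) under either parameter. This proves (a).

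**An inequality for single edges.** Let $d=\max_vd_v(\tilde p)$. For $u\ne v$, put
$$e_{uv}=\mathbb P(u\notin S,\ v\notin A)=\mathbb E\big[g_v^*(S)\mathbb 1\{u\notin S\}\big].$$
Write $\Delta=\sqrt{\tilde g_v}-\sqrt{g_v^*}$. For $u\notin S$, the product form of $g_v$ gives
$$\sqrt{g_v^*(S)}\,\Big|\sqrt{1-\tilde p_{uv}}-\sqrt{1-p^*_{uv}}\Big|\le|\Delta(S\cup\{u\})|+|\Delta(S)|.$$
By Assumption 3.2, $\mathbb E[\Delta(S\cup\{u\})^2\mathbb 1\{u\notin S\}]\le d^2/\gamma$. Take $L^2$ norms and use $|x^2-y^2|\le2|x-y|$ on $[0,1]$. This yields
$$\sqrt{e_{uv}}\,|\tilde p_{uv}-p^*_{uv}|\le4d/\sqrt\gamma.\tag{3}$$

**(b)** Condition on $S$. Set $X_v=\dagger$ if $N[v]$ meets $S$, and $X_v=N[v]$ otherwise. These variables are independent over $v$. They determine the event in (1): explore backwards from $w$, and declare failure on meeting a $\dagger$.

Given $X_v\ne\dagger$, the edges into $v$ from outside $S$ keep their independent laws. So the total variation distance between the laws of $X_v$ under $\tilde p$ and $p^*$ is at most
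$$|\tilde g_v(S)-g^*_v(S)|+g_v^*(S)\sum_{u\notin S\cup\{v\}}|\tilde p_{uv}-p^*_{uv}|.$$
By (3) and $e_{uv}\le\sqrt{e_{uv}}$, its expectation is at most $2d+4nd/\sqrt\gamma$. Summing over $v$ and $w$ gives
$$\max_T|F(T;\tilde p)-F(T)|\le6n^3d/\sqrt\gamma.$$
Now apply Lemma 5.3.

**(c)** By Chernoff bounds, with probability at least $1-\varepsilon/2$, we have $\mathbb P(v\notin A)\le4\tau$ on $H$ and $\mathbb P(v\notin A)\ge\tau$ off $H$.

Assumption 3.3 and the monotonicity of $g_v^*$ give $\mathbb P(u\in S,v\notin A)\le e_{uv}/\gamma$. Hence $e_{uv}\ge\gamma\tau/2$ for $v\notin H$. With $B=H$, the event in (1) depends only on edges into nodes outside $H$. Coupling these edges and using (3) gives
$$\max_T|F(T;\tilde p)-F(T)|\le6n^3d/(\gamma\sqrt\tau).$$
Apply Lemma 5.3 with $\delta=\varepsilon/2$. ∎

### A.3 Proofs of the Upper Bounds

In each case, take $t$ as required by Theorem 5.2 and Lemma 5.4.

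**Proof of Theorem 6.1(i).** Use the sample anchor and put $y=1-c\rho_c$. Choose $s$ so that $k-s$ takes values in $\{\lfloor yk\rfloor,\lceil yk\rceil\}$ and has mean $yk$. Then $\mathbb Eh(s)=\rho_c$ in Lemma 5.1(a), and
$$\mathbb E(1-1/k)^{k-s}=(1-1/k)^{\lfloor yk\rfloor}\Big(1-\frac{yk-\lfloor yk\rfloor}k\Big)\le e^{-y}=1-\rho_c.$$
Apply Theorem 5.2 with Lemma 5.4(a) or (b). ∎

**Proof of Theorem 6.3.** Use the saturated anchor with
$$m=\lceil2c\varepsilon^{-2}\log(1/\varepsilon)\rceil,\qquad\tau=\tfrac\varepsilon4(\gamma/n)^m,\qquad s=\lfloor\varepsilon k\rfloor.$$
Let $v\in H$ and $Z=|S\cap N[v]|$. Condition on $N[v]$. If $Z<m$, deletion tolerance gives $\mathcal D(S)\le\gamma^{-m}\mathcal D(S\setminus N[v])$. There are at most $n^m$ possible values of $S\cap N[v]$ of size below $m$. Summing, and then averaging over $N[v]$, gives
$$\mathbb P(Z<m)\le(n/\gamma)^m\,\mathbb P(Z=0)\le\varepsilon.\tag{4}$$
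Also, $\mathbb P(|S|>ck/\varepsilon)\le\varepsilon$ by Markov's inequality.

Suppose first that $\varepsilon k\ge1$, so $s\ge\varepsilon k/2$. If $Z\ge m$ and $|S|\le ck/\varepsilon$, then $Q$ misses $N[v]$ with probability at most
$$(1-s/|S|)_+^m\le e^{-m\varepsilon^2/(2c)}\le\varepsilon.$$
So Lemma 5.1(b) applies with $h=1-3\varepsilon$.

If $\varepsilon k<1$, then $|S|<m$ with probability at least $1-\varepsilon$. This contradicts (4), so $H$ is empty and the same $h$ is valid.

Finally, $1-(1-1/k)^{k-s}\ge1-1/e-\varepsilon$. Apply Theorem 5.2 with Lemma 5.4(c). ∎

**Proof of Theorem 6.4(i).** Assumptions 3.2 and 3.3 hold. Use the saturated anchor with $\tau=4^{-\theta c-1}$ and $s=\lceil k/(1+\theta)\rceil$.

Put $p^*_{vv}=1$ and $\mu_v=\sum_uq_up^*_{uv}$. Since $1-z\ge4^{-z}$ on $[0,\frac12]$,
$$\mathbb P(v\notin A)=\prod_u(1-q_up^*_{uv})\ge4^{-\mu_v}.$$
Thus $\mu_v\ge\theta c$ for $v\in H$.

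Generate $Q$ by giving the seeds independent uniform marks and keeping those with the smallest marks. Let $S'$ contain the seeds with mark at most $x=(1-\varepsilon)/((1+\theta)c)$. The size of $S'$ has mean at most $(1-\varepsilon)s$ and variance at most $s$. By Chebyshev's inequality, $S'\subseteq Q$ except with probability $1/(\varepsilon^2s)\le\varepsilon$. For $v\in H$,
$$\mathbb P(S'\cap N[v]=\emptyset)\le e^{-x\mu_v}\le e^{-(1-\varepsilon)\theta/(1+\theta)}.$$
So we may take $h=\psi(\theta)-2\varepsilon$. The greedy factor is at least $\psi(\theta)-1/k$. Apply Theorem 5.2 with Lemma 5.4(c). ∎

For bounded $k$ and $c=O(\log n)$, take $s=0$ and $\tau=4^{-ck}/5$. Since $\mathbb P(v\notin A)\ge4^{-ck}>4\tau$, the set $H$ is empty on the good event. This gives ratio $1-1/e-O(\varepsilon)$ in polynomial time.

### A.4 Proofs of Theorems 6.1(ii) and 6.4(ii)

One reduction proves both statements. Take an instance of Fact B.2 with universe $U$ and budget $k_0$, and put $k=k_0+1$. Let $\ell$ be the maximum of $k$, $|U|$ and the number of sets. Instances with bounded $k_0$ can be solved by enumeration, so all $o(1)$ terms below refer to $k\to\infty$.

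**The network.** Let $P=\ell^4$, and let $a\in(0,1)$ be a constant chosen below. All edges have probability one. The nodes are:

- $\lfloor(1-a)P/|U|\rfloor$ copies of each element of $U$;
- one node for each set, pointing to all copies of its elements;
- $\lfloor aP\rfloor$ *shadow* nodes;
- $\ell^2$ *decoys*, of which a uniformly random one points to every shadow node;
- $M$ *background* nodes, wired as described below;
- isolated nodes, to make $n=2P$.

For coverage, the copies and shadow nodes are the targets, and all other nodes are candidates. If $k_0$ sets cover $U$, those sets and the special decoy give $\mathrm{OPT}\ge(1-o(1))P$.

**Background for Theorem 6.1.** Take $M=\lfloor ck\rfloor-1$. Divide the shadow nodes as evenly as possible among the background nodes, each of which points to its share. Every sample contains all background nodes.

For coverage, add one other candidate chosen uniformly. Then $|S|\le ck$, and Assumption 3.1 follows from $1-x-y\le(1-x)(1-y)$.

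For influence, add every other node independently with probability $n^{-2}$. Then Assumption 3.2 holds and $\mathbb P(|S|>ck)\le1/n$.

In both cases, any $z\le k$ background nodes reach a fraction at most $\phi(z/k)+o(1)$ of the shadow nodes, where $\phi(x)=x/c$.

**Background for Theorem 6.4.** Take $M=\lfloor2ck\rfloor-2$. Seed each background node with probability $\frac12$ and every other node with probability $1/n$, independently. Then $\mathbb E|S|\le ck$.

Give each shadow node an independent uniform set of $D=\lceil2\theta c\rceil$ background in-neighbors. A fixed set of $z\le k$ background nodes reaches it with probability at most
$$1-\Big(1-\frac z{M-D}\Big)^D=1-e^{-\theta z/k}+o(1).$$
Since $M=O(\ell\log\ell)$, we can apply Hoeffding's inequality and a union bound over all $2^M$ background sets. With probability $1-o(1)$, any $z\le k$ background nodes reach a fraction at most $\phi(z/k)+o(1)$ of the shadow nodes, now with $\phi(x)=1-e^{-\theta x}$.

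With at most $4^{\theta c}/n^2$ samples, the background reaches every shadow node in every sample, except with probability at most $n\,2^{-D}4^{\theta c}/n^2\le1/n$.

**The special decoy stays hidden.** In all cases, with probability $1-o(1)$, the data coincide with those from the network without the special decoy's edges. The learner therefore selects that decoy with probability at most $k/\ell^2+o(1)=o(1)$.

**Choice of $a$.** Let $y^*$ solve $\phi(1-y^*)=1-e^{-y^*}$, and call the common value $\rho$. It equals $\rho_c$ for the first background and $\psi(\theta)$ for the second. Choose $a$ so that $a\phi'(1-y^*)=(1-a)e^{-y^*}$. By concavity,
$$a\phi(1-y)+(1-a)(1-e^{-y})\le\rho\qquad\text{for all }y\in[0,1].\tag{5}$$

**The reduction.** Suppose that a polynomial-time learner has ratio $\rho+\varepsilon$. Build the network, simulate the samples and run the learner. Let its output contain $j$ set nodes, covering a fraction $\lambda$ of $U$, and put $y=j/k$.

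The output contains at most $k-j$ background nodes. The selected nodes themselves add at most $k=o(P)$ to its value. Thus its expected value divided by $P$ is at most
$$\mathbb E\big[a\phi(1-y)+(1-a)\lambda\big]+o(1).$$
If $k_0$ sets cover $U$, this quantity is at least $\rho+\varepsilon-o(1)$. By (5),
$$\mathbb E\big[\lambda-(1-e^{-y})\big]\ge\varepsilon-o(1).$$
The integrand is at most one. Hence $\lambda\ge1-e^{-y}+\varepsilon/2$ with probability at least $\varepsilon/3$.

If $j\le k_0$, complete the selected sets greedily to $k_0$ sets. Each step multiplies the uncovered fraction by at most $1-1/k_0$. On the event above, the final uncovered fraction is at most
$$(e^{-y}-\varepsilon/2)\,e^{-(1-j/k_0)}\le\frac1e-\frac\varepsilon{2e}+o(1).$$
If $j=k$, discard the set that uniquely covers the fewest elements. This loses at most $1/k$ and gives the same final bound.

The resulting coverage can be checked directly. We therefore have a polynomial-time test with one-sided error for the problem in Fact B.2, with $\eta=\varepsilon/(4e)$. Hence $\mathrm{NP}=\mathrm{RP}$.

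For the unconditional claim in Theorem 6.4(ii), take $a=1$ and $\ell=k$, with no set nodes or copies. The special decoy has value at least $P$. The learner obtains at most $(\phi(1)+o(1))P=(1-e^{-\theta}+o(1))P$. ∎

### A.5 Proof of Proposition 6.2

Let $k\ge2$. Take $k-1$ blocks of $k$ nodes each, and $k^2$ sinks. Choose one block uniformly at random. Each of its nodes has an edge of probability $1/k$ to every sink, and there are no other edges.

A sample seeds one uniform node from each block and one uniform sink, independently. The inequality in Assumption 3.1 holds within each group, and hence for their product.

In every sample, the unseeded sinks become active independently with probability $1/k$, whichever block was chosen. The learner's output thus contains at most $k/(k-1)\le2$ nodes of that block in expectation. Its expected value is at most $3k$, while the block itself has value at least $(1-1/e)k^2$. ∎

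### A.6 Proof of Theorem 6.5

For a seed set $J$, let $X_v(J)$ contain the nodes before $v$ in the topological order that are reachable from $J$, together with $v$ if $v\in J$. The set $X_v(S)$ is observed. Given it, $v$ is finally inactive with probability $g_v^*(X_v(S))$.

Run PESTO with the sample anchor. In $\ell_v$, replace $S_i$ by $X_v(S_i)$ and $A_i$ by the final active set. Set all backward edge probabilities to zero. Lemma 5.3 allows any covariate distribution, so with probability $1-\varepsilon$,
$$\mathbb E|\tilde g_v-g_v^*|(X_v(S))\le2d\quad\text{for all }v,\qquad d^2=O\big(n\log(nt/\varepsilon)/t\big).$$

**Small additions.** Take $r=O(\log^2n)$ from Lemma B.3, and put
$$\xi=\frac\varepsilon{6n^2},\qquad\eta=\frac{\xi^3}{2(2n)^r}.$$
For $|J|\le r$, insertion tolerance bounds the law of $S\cup J$ by $(2/\gamma)^r\mathcal D$. Apply Markov's inequality and a union bound. For $t$ of the stated size, with probability at least $1-\xi$ over a fresh seed set and true live graph,
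$$|\tilde g_v-g_v^*|(X_v(S\cup J))\le\eta\qquad\text{for all }v\text{ and }|J|\le r.\tag{6}$$

**Arbitrary additions.** Assume (6). Fix $v$ and $T$, and write $G(J)=g_v^*(X_v(S\cup J))$ and $\tilde G(J)=\tilde g_v(X_v(S\cup J))$. We claim that $|\tilde G(T)-G(T)|\le2\xi$.

First suppose that $G(T)\ge\xi^2$. For $J\subseteq T$ with $|J|\le r$, monotonicity and (6) give
$$|\log\tilde G(J)-\log G(J)|\le2\eta/\xi^2.$$
In particular, all relevant logarithms are finite. The function $\log g_v(X)$ is linear in the indicator of $X$, and $X_v$ preserves unions. Lemma B.3 therefore gives $|\log\tilde G(T)-\log G(T)|\le\xi$, so $|\tilde G(T)-G(T)|\le\xi$.

Now suppose that $G(T)<\xi^2$. If $G(J)<\xi$ for some $J\subseteq T$ with $|J|\le1$, then (6) and monotonicity give $\tilde G(T)\le2\xi$.

Otherwise, add the elements of $T$ one at a time, and let $T'$ be the first set with $G(T')<\xi$. Since $G(J\cup J')\ge G(J)G(J')$, we have $G(T')\ge\xi^2$. The first case gives $\tilde G(T)\le\tilde G(T')\le2\xi$. This proves the claim.

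**Coupling.** Couple the cascades from $S\cup T$ under $p^*$ and $\tilde p$ in topological order. The first disagreement occurs at $v$ with probability at most
$$\mathbb E|\tilde g_v-g_v^*|(X_v(S\cup T))\le3\xi.$$
Their expected sizes thus differ by at most $3n^2\xi$. Using this for $T$ and for $\emptyset$ gives $|F(T;\tilde p)-F(T)|\le\varepsilon$. Apply Theorem 5.2 with $s$ as in the proof of Theorem 6.1(i). ∎

## B Technical Lemmas

**Fact B.1 (Nemhauser, Wolsey and Fisher, 1978).** *Let $f$ be monotone and submodular with $f(\emptyset)=0$. After $j$ greedy steps, the selected set has value at least $(1-(1-1/k)^j)\max_{|T|\le k}f(T)$.*

**Fact B.2 (Feige, 1998).** *For every $\eta>0$, given a set system and an integer $k_0$, it is NP-hard to distinguish the following cases: some $k_0$ sets cover the universe; or every $k_0$ sets cover a fraction at most $1-1/e+\eta$.*

The last lemma uses the low-degree representation of OR from Aspnes et al. (1994). Goaoc et al. (2015) prove related bounds on inclusion–exclusion formulas.

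**Lemma B.3.** *There is $r=O(\log^2n)$ such that, for all $X_0,\dots,X_j\subseteq V$ with $j\le n$,*
$$\mathbb 1_{X_0\cup\dots\cup X_j}=\sum_{J\subseteq[j],\,|J|\le r}c_J\,\mathbb 1_{X_0\cup\bigcup_{i\in J}X_i}\qquad\text{with}\qquad\sum_J|c_J|\le(2n)^r.$$

*Proof.* For $x\in V$, let $I_x=\{i\in[j]:x\in X_i\}$. For each $b=0,\dots,\lceil\log_2n\rceil$, draw $O(\log n)$ random subsets of $[j]$ with inclusion probability $2^{-b}$.

If $2^{-b}|I_x|\in(\frac12,1]$, each such subset meets $I_x$ exactly once with probability at least $1/(2e)$. By a union bound, there are sets $K_1,\dots,K_r$ such that every nonempty $I_x$ meets at least one of them exactly once.

Write $z_i=1-\mathbb 1_{X_i}$. On $V$ we then have
$$1-\mathbb 1_{X_0\cup\dots\cup X_j}=z_0\prod_{l=1}^r\Big(1-|K_l|+\sum_{i\in K_l}z_i\Big).$$
Using $z_i^2=z_i$, expand the right side as $\sum_{|J|\le r}c_Jz_0\prod_{i\in J}z_i$. Then $\sum_J|c_J|\le(2n)^r$, and setting all $z_i=1$ shows that $\sum_Jc_J=1$. Subtracting both sides from one proves the identity. ∎
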